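# Semivariance Squares the Cost of Mean-Variance Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance penalizes gains as well as losses, and semivariance is the standard remedy. This paper determines what the remedy costs for the steady reward distribution of a Markov decision process (MDP). Consider MDPs with $n$ states, two actions per state and episodes of fixed length $H$. We prove that global optimization takes time $n^{H\pm O(1)}$ for the mean-variance (MV) criterion and $n^{2H\pm O(1)}$ for the mean-semivariance (MSV) criterion. The lower bounds assume the Strong Exponential Time Hypothesis. With no assumption, the same exponents give the worst-case number of separated peaks of the two criteria. We classify all continuous piecewise polynomial penalties on the deviation from the mean: every non-quadratic penalty has exponent $2H$, and so does mean-semideviation. The cause is randomization, which lets a concave direction of a criterion simulate a convex one. More generally, once a polynomial criterion has one convex direction, its exponent is $H$ times the full rank of its curvature.

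## 1. Introduction

Risk-sensitive decision-making balances return against uncertainty. Its classical model is the MV criterion of Markowitz (1952). Since variance also penalizes favorable outcomes, Markowitz (1959) proposed MSV, and estimated its computational overhead in single-period portfolio selection at a small constant factor.

Ma, Ma, Xia, and Zhao (2022) brought MSV to reinforcement learning. They derived its performance derivative and designed local policy gradient and trust region methods. They also argued that MSV is more difficult to optimize than MV. Their work leaves open how to find a global optimum, whether the extra difficulty is real, and how to treat mean-semideviation (MSD) and other risk measures.

A toy example shows where the criteria differ. Two states alternate. In the first, the agent chooses reward $0$ or $1$, and the second pays $0$. If a fraction $x\in[0,1/2]$ of all rewards equals $1$, then MSV with risk weight $4$ is $x-4x^2(1-x)$. Both deterministic policies have value $0$, while a fair coin has value $1/16$. Thus, unlike MV, MSV need not have a deterministic optimal policy, and that assertion in Theorem 5 of Ma et al. (2022) needs correction. We show that this single coin doubles the exponent of the problem.

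We make three contributions.

*First*, we give an exact global algorithm for MSV and MSD, together with a lower bound that matches it up to an additive constant in the exponent.

*Second*, we extend both bounds to every criterion $\eta-\mathbb E\,\varphi(r-\eta)$, where $\eta$ is the mean reward and $\varphi$ is continuous and piecewise polynomial (Theorem 1).

| Penalty $\varphi$ | Examples | Time | Worst-case peaks |
|---|---|---|---|
| affine or concave quadratic | mean | polynomial | $1$ |
| strictly convex quadratic | variance | $n^{H\pm O(1)}$ | $n^{H\pm O(1)}$ |
| any other | semivariance, absolute deviation, higher central moments | $n^{2H\pm O(1)}$ | $n^{2H\pm O(1)}$ |

*Finally*, we identify the general law behind the table (Theorem 2). Concave directions alone are harmless in a maximization problem. In the presence of one convex direction, each of them costs a further factor $n^H$.

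These results concern exact or high-accuracy planning in a known model. At coarse accuracy $\varepsilon$, a grid over the mean solves MV and MSV with bounded rewards in time polynomial in the input and $1/\varepsilon$.

## 2. Related Work

### 2.1 Mean-Semivariance

The closest work is Ma et al. (2022), whose criterion we use. Section 4.1 continues their derivative formula to second order. Delage, Kuhn, and Wiesemann (2019) showed that randomization can help under semideviation and semi-moment risk measures in static problems. Our repair of the deterministic-policy claim uses the standard argument for MDPs with one constraint (Beutler & Ross, 1985). We know of no earlier separation between the complexities of MV and MSV.

### 2.2 Mean-Variance

Filar, Kallenberg, and Lee (1989) studied steady-state MV. Brázdil, Chatterjee, Forejt, and Kučera (2013) placed the associated decision problem in NP and gave an approximation algorithm. Xia and Ma (2023) gave a global algorithm that searches over a pseudo mean. Its worst-case bound is linear in the number of deterministic policies. Our MV algorithm uses their reformulation. The hardness results of Mannor and Tsitsiklis (2011) concern a different quantity, the variance of the cumulative reward.

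### 2.3 Other Nonconvex Criteria

Quadratic programming is NP-hard with one nonconvex direction (Pardalos & Vavasis, 1991). The exponent of its approximation scheme depends only on the number of such directions (Vavasis, 1992). In our setting, the other curved directions count as well.

Parametric enumeration was applied to risk-averse routing by Nikolova, Kelner, Brand, and Mitzenmacher (2006). Gajjar and Radhakrishnan (2019) discuss the corresponding counting bounds. Our layer-by-layer count of sign patterns follows Bartlett, Maiorov, and Meir (1998). Section 6.1 adapts repeated folding, which Ben-Tal and Nemirovski (2001) used to approximate a disc and Yarotsky (2017) used to approximate a parabola. Hundrieser, Kong, and Schmidt-Hieber (2026) give a related approximation by input-convex networks.

## 3. Preliminaries

An MDP is *layered with horizon $H$* if its states are partitioned into $\mathcal S_0=\{o\},\mathcal S_1,\dots,\mathcal S_{H-1}$ and every action leads to a distribution on the next layer. The last layer resets to $o$. Rewards $r(s,a)$ and transition probabilities are rational. There are $n$ states, each with at most $|\mathcal A|$ actions.

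The steady state-action distribution $\rho(s,a)$ of a policy is $1/H$ times the probability that an episode uses $(s,a)$. These distributions form a polytope $\Omega$, the convex hull of those of the deterministic policies. Each $\rho\in\Omega$ is realized by $\mu(a\mid s)\propto\rho(s,a)$ (Puterman, 1994).

A *penalty* is a continuous function $\varphi:\mathbb R\to\mathbb R$ with finitely many polynomial pieces, whose coefficients and breakpoints are rational. Define
$$\eta=\mathbb E_\rho[r],\qquad \xi=\eta-\mathbb E_\rho[\varphi(r-\eta)].$$
For rational $\beta>0$, MV has $\varphi(z)=\beta z^2$ and MSV has $\varphi(z)=\beta z_-^2$, where $z_-=\min\{z,0\}$. The MSD criterion is $\eta-\beta\sqrt{\zeta_-}$, where $\zeta_-=\mathbb E_\rho[(r-\eta)_-^2]$.

We measure the difficulty of a fixed criterion $\xi$ in two ways.

- **Time.** Given an MDP and a rational $\varepsilon>0$, the task is to return an $\varepsilon$-optimal policy and the optimal value within $\varepsilon$. Let $b$ be the largest bit length of an input number. Then $\omega(H)$ is the infimum of all $\omega\ge0$ such that instances with horizon $H$ and $|\mathcal A|=2$ are solvable in time $n^\omega\,\mathrm{poly}(b)$. The polynomial may depend on $H$.
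- **Peaks.** $\mathcal P(n,H)$ is the largest number of connected components of a set $\{\rho\in\Omega:\xi\ge t\}$, over all $t$ and all such instances with at most $n$ states. Every component contains a local optimum, and no continuous improving path leaves a component.

The Strong Exponential Time Hypothesis (SETH) says that there is no $\delta>0$ for which $k$-SAT on $L$ variables is solvable in time $O(2^{(1-\delta)L})$ for every $k$ (Impagliazzo & Paturi, 2001).

**Theorem 1.** *Fix a penalty $\varphi$. Let $d=0$ if $\varphi$ is affine or concave quadratic, $d=1$ if it is strictly convex quadratic, and $d=2$ otherwise. There is a constant $c$, depending only on the criterion, such that:*

*(a) An exactly optimal policy can be computed in time $(cn|\mathcal A|^2)^{dH}$ times a polynomial in the input length.*

*(b) Under SETH, $|\omega(H)-dH|\le c$ for every $H$.*

*(c) Unconditionally, $n^{dH-c}\le\mathcal P(n,H)\le n^{dH+c}$ for every $H$ and all sufficiently large $n$.*

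*The same statements hold for MSD with $d=2$.*

Exact outputs are represented as algebraic numbers.

For the general law, fix distinct rational reward values $r_1,\dots,r_k$ and regard a criterion as a function of their probability vector $\nu$. A *direction* is a vector with coordinate sum zero. At a point where the derivative $D\xi$ is nonzero, the *curvature form* is $D^2\xi$ restricted to the directions $v$ with $D\xi(v)=0$. Its *signature* $(p,q)$ counts its positive (convex) and negative (concave) eigenvalues.

**Theorem 2.** *Let $\xi$ be a fixed rational polynomial in $\nu$, and restrict the rewards to $r_1,\dots,r_k$. Suppose that the curvature form has a positive eigenvalue somewhere in the open simplex. Let $d$ be its largest rank there. Then $\omega(H)\le dH+O(1)$, and under SETH $\omega(H)\ge dH-O(1)$.*

We use the following standard result. A description has *bounded format* if its number of variables, number of polynomials and degrees are bounded by constants.

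**Theorem 3** (Basu, Pollack, & Roy, 1996, 2006). *Let $\Theta$ be a semialgebraic set of bounded format and dimension at most $d$. Then $N\ge1$ polynomials of bounded degree take $O(N^d)$ sign patterns in $\{-,0,+\}^N$ on $\Theta$. For rational data, these patterns can be listed in polynomial time. First-order problems of bounded format over the reals can be decided, with sample points, in polynomial time.*

## 4. Perturbation Analysis

In this section we compute the curvature of the criteria and describe their optimal policies. The first result is used for the lower bounds and the second for the algorithm.

### 4.1 Performance Curvature Formula

We say that a criterion *admits signature $(p,q)$* if its curvature form has that signature at some fully supported rational law $\nu_0$ on finitely many rational rewards. We require the criterion to be smooth and semialgebraic over $\mathbb Q$ near $\nu_0$.

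**Theorem 4.** *A strictly convex quadratic penalty admits signature $(1,0)$. Every penalty that is not a polynomial of degree at most two admits signature $(1,1)$, and so does MSD.*

*Proof.* Suppose that no $z_i=r_i-\eta$ is a breakpoint. For a direction $v$, write $v[f]=\sum_i v_if(z_i)$ and $a=v[z]$. Then
$$\xi(\nu_0+tv)=\eta+ta-\sum_i(\nu_{0,i}+tv_i)\,\varphi(z_i-ta).$$
Differentiating at $t=0$ gives
$$D\xi(v)=(1+\mathbb E\varphi')\,a-v[\varphi],\qquad D^2\xi(v,v)=a\,\bigl(2v[\varphi']-a\,\mathbb E\varphi''\bigr). \tag{1}$$

If $\varphi$ is quadratic with leading coefficient $\beta>0$, the second expression is $2\beta a^2$. On three distinct rewards, the functionals $a$ and $D\xi$ are independent. The signature is therefore $(1,0)$.

Now suppose that $\varphi$ is not a polynomial of degree at most two. We claim that $1,z,\varphi,\varphi'$ are linearly independent off the breakpoints. Otherwise $c_1\varphi+c_2\varphi'$ is affine for some $(c_1,c_2)\ne0$. If $c_1\neq0$, the operator $c_1+c_2\frac{d}{dz}$ is injective on polynomials and preserves degrees, so all pieces of $\varphi$ are the same affine function. If $c_1=0$, then $\varphi'$ is affine, and continuity makes $\varphi$ a polynomial of degree at most two. Both cases are excluded.

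Choose four rational non-breakpoints on which these four functions are independent. Add a positive and a negative one if necessary, and take a fully supported rational law on these points with mean zero. The functionals $a,v[\varphi],v[\varphi']$ are then independent on directions. Hence so are $D\xi$ and the two factors of $D^2\xi$ in (1). A product of two independent functionals has signature $(1,1)$.

For MSD, use the law obtained for $\varphi=z_-^2$ and put $s=\sqrt{\zeta_-}>0$. The derivative is $a-\frac{\beta}{2s}(v[\varphi]-a\mathbb E\varphi')$. On its kernel, the second derivative is
$$\frac{\beta}{2s}\,a\,\bigl(2v[\varphi']-a\mathbb E\varphi''\bigr)+\frac{a^2}{\beta s}.$$
This is again a product of two independent functionals. ∎

For MSV, the first formula in (1) recovers the surrogate reward of Ma et al. (2022). The second shows that MSV keeps the convex direction of MV and adds a concave one.

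### 4.2 Structure of Optimal Policies

For a reward function $g$, let $Q^*,V^*$ be the optimal values computed by backward induction over one episode. The *greedy system* of $g$ assigns to each state the set $G(s)=\arg\max_aQ^*(s,a)$. Telescoping gives
$$\mathbb E_\rho[g]=V^*(o)/H+\mathbb E_\rho[Q^*(s,a)-V^*(s)].$$
Hence $\rho$ maximizes $\mathbb E_\rho[g]$ exactly when it uses only greedy actions.

For any system $G$ of nonempty action sets, fix deterministic policies of smallest and largest mean reward among those using only $G$. Let $I_G\subseteq\Omega$ be the segment between their steady distributions.

**Theorem 5.** *For every achievable mean $y$, there is $\lambda\in\mathbb R$ such that the greedy system $G$ of*
$$g_{\lambda,y}=\lambda r-\varphi(r-y) \tag{2}$$
*has the following property. Some point of $I_G$ minimizes $\mathbb E_\rho[\varphi(r-\eta)]$ among all $\rho\in\Omega$ with mean $y$.*

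*Proof.* With the mean fixed, this minimization is a linear program. By duality, a minimizer $\rho^*$ maximizes $\mathbb E_\rho[g_{\lambda,y}]$ over all of $\Omega$ for some $\lambda$. It therefore uses only $G$, so $I_G$ contains a point with mean $y$. That point has the same expectations of $r$ and $g_{\lambda,y}$ as $\rho^*$, and hence the same expected penalty. ∎

**Remark 1.** Change the first endpoint policy into the second one state at a time. Two consecutive policies have means that enclose $y$, and the same argument applies to them. Thus some MSV-optimal policy randomizes in at most one state, between two actions.

## 5. Optimization and Algorithms

We now prove the upper bounds. All of them come from listing the greedy systems of a low-dimensional family of rewards.

### 5.1 Enumerating Greedy Systems

**Lemma 1.** *Let $\Theta$ be as in Theorem 3, and let each $g_\theta(s,a)$ be a rational polynomial of bounded degree in $\theta$. One can list at most $(cn|\mathcal A|^2)^{dH}$ action systems, in polynomial time each, that include the greedy system of every $g_\theta$ with $\theta\in\Theta$.*

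*Proof.* Process the layers backward. Suppose that action sets have been chosen in all later layers, and follow the first action of each set. In the current layer, each action value is then a polynomial in $\theta$ of bounded degree and polynomial bit length.

List the sign patterns on $\Theta$ of all differences between two action values at the same state. There are at most $n|\mathcal A|^2$ differences. Branch on the patterns, each of which specifies action sets for this layer.

By Theorem 3, the resulting tree has branching factor at most $(cn|\mathcal A|^2)^d$, and its depth is $H$. For any $\theta$, following its own pattern in every layer produces its greedy system. ∎

### 5.2 Global MSV Optimization

> **Algorithm 1: Global optimization for a penalty $\varphi$**
>
> 1. Cut the $y$-axis wherever some $r(s,a)-y$ is a breakpoint of $\varphi$.
> 2. For each interval, apply Lemma 1 with $\Theta=\mathbb R^2$ to the polynomials that agree with (2) on that interval.
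> 3. For each listed system $G$, maximize the criterion on $I_G$.
> 4. Return the policy of the best point found.

*Proof of the upper bounds in Theorem 1.* Let $d=2$. Step 1 produces $O(n|\mathcal A|)$ intervals. On each segment $I_G$, the criterion is a univariate function with $O(n|\mathcal A|)$ pieces of bounded format. Thus Step 3 takes polynomial time per system. By Theorem 5, some segment contains an optimum. This also holds for MSD, using $\varphi=z_-^2$, because MSD decreases in $\zeta_-$ at a fixed mean.

To count peaks, join any $\rho$ to the point of the same mean provided by Theorem 5. The expected penalty is linear and nonincreasing along this segment. Hence every component of a superlevel set meets a listed segment $I_G$. Each $I_G$ meets that set in $O(n|\mathcal A|)$ intervals, which gives the bound.

Let $d=1$. Up to an additive constant,
$$\xi(\rho)=\max_y\mathbb E_\rho[r-\beta(r-y)^2],$$
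with the maximum at $y=\eta(\rho)$. Apply Lemma 1 to this one-parameter family, and take one deterministic policy from each system. Any $\rho$ is joined to the policy for $y=\eta(\rho)$ by a segment on which $\xi\ge\xi(\rho)$. This proves both bounds.

For $d=0$, the criterion is a concave quadratic function on $\Omega$, which has a polynomial-size description by flow constraints. It can be maximized exactly in polynomial time (Kozlov, Tarasov, & Khachiyan, 1980), and its superlevel sets are convex. ∎

### 5.3 Polynomial Criteria

*Proof of the upper bound in Theorem 2.* Use coordinates $z\in\mathbb R^{k-1}$ on the affine hull of the simplex. Then $z(\rho)=\mathbb E_\rho[\ell]$ for a vector reward $\ell(s,a)$.

At a noncritical point, the rank of the curvature form is two less than that of
$$\begin{pmatrix}\nabla^2\xi&\nabla\xi\\ \nabla\xi^{\top}&0\end{pmatrix}.$$
The minors of this matrix are polynomials. Hence the curvature rank is at most $d$ at every noncritical point of $\mathbb R^{k-1}$, and it equals $d$ on a dense open set.

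*Removing ties.* We first perturb $\ell$ so that, for each $w\ne0$, the reward $w\cdot\ell$ has at most $2^k$ greedy deterministic policies.

Consider a deterministic policy and $k-1$ distinct state-action pairs that it does not select. Form the determinant of their vector-valued advantages. Each pair's own vector reward occurs only in its own advantage. The determinant is therefore a nonzero polynomial, of degree $k-1$, in the perturbations of the $T$ entries of $\ell$.

Perturb entry $i$ by $\delta^{e_i}$, where $e_i=\sum_{j=0}^k(iR)^j$ and $R=(k+1)T^k$. A sum of at most $k$ such exponents determines the power sums of the indices, and hence their multiset. Every determinant thus becomes a nonzero polynomial in $\delta$, of polynomial degree and coefficient length. By Cauchy's root bound, one $\delta>0$ of polynomial bit length makes them all nonzero. We take it small enough to change the criterion by at most $\varepsilon/4$.

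If a greedy policy left $k-1$ further greedy pairs, their advantages would all be orthogonal to $w$, which is now impossible. Thus $\sum_s(|G(s)|-1)\le k-2$, and the claimed bound follows.

*Testing a level.* Let $\Pi$ be the polytope of achievable perturbed vectors, and let $t$ be a rational noncritical value of $\xi$. Pick the vector $z_0\in\Pi$ of any deterministic policy, and assume $\xi(z_0)<t$.

If $\max_\Pi\xi\ge t$, take the least $u\in(0,1]$ for which $z_0+u(\Pi-z_0)$ contains a point $z$ with $\xi(z)\ge t$. Then $\xi(z)=t$, and $z$ maximizes $\xi$ on this smaller polytope. It therefore also maximizes the linear functional $w=\nabla\xi(z)/\|\nabla\xi(z)\|$ there. Consequently, $z$ lies in the convex hull of $z_0$ and the vectors of the greedy policies of $w\cdot\ell$.

Let $\Theta_t$ be the set of unit gradients on $\{\xi=t\}$. The differential of this Gauss map has the rank of the curvature form. So $\Theta_t$ is semialgebraic, of bounded format and dimension at most $d$.

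Apply Lemma 1 to $\Theta_t$ and discard systems with more than $2^k$ policies. For each remaining system, test whether the convex hull just described contains a point with $\xi\ge t$. This test has bounded format. We have thus decided whether $\max_\Pi\xi\ge t$, and found a witness if so.

A polynomial has finitely many critical values. Bisection on $t$, avoiding those values, completes the algorithm. ∎

## 6. Lower Bounds

The lower bounds on time follow from one statement.

**Theorem 6.** *Suppose that a criterion admits signature $(p,q)$ with $p\ge1$. Under SETH, for all sufficiently large $H$,*
$$\omega(H)\ge(p+q)(H-q-5).$$

Put $d=p+q$. We first encode a truth assignment in the digits of $d$ pseudo means, which would ordinarily require $d$ convex directions. We then use $q$ coins to replace $q$ of them by concave directions. Finally, we embed the resulting problem in the given criterion.

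The intermediate MDPs are episodic. Their *depth* is the number of state-action pairs in an episode. A *label* $F$ assigns a rational number to each state-action pair, and $\bar F$ denotes its expected sum over an episode.

### 6.1 A Ladder That Reads Digits

Fix an integer $B\ge2$. Let $h_i=B^{-i}$ and $\Gamma_i=h_i\mathbb Z\cap[0,1]$. Let $E_i$ and $O_i$ be the even and odd multiples of $h_i$ in $\Gamma_i$.

For $i\ge1$, call a nonempty $D\subseteq\Gamma_i$ *admissible* if membership of $x\in\Gamma_i$ in $D$ depends only on $\operatorname{dist}(x,2h_{i-1}\mathbb Z)$. The sets $E_i$, $O_i$ and $\Gamma_i$ are admissible.

A *ladder* is a cost-minimization MDP that moves from level $i$ to level $i-1$. Level $0$ has two terminal states $x\in\{0,1\}$, with cost $(\lambda-x)^2$. No other cost depends on the parameter $\lambda$. An *entry* is a distribution over states together with a constant cost. Its *value* is that constant plus the expected optimal cost-to-go. An action that uses an entry pays its constant.

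**Lemma 2.** *There is a ladder with at most two actions per state and at most $2B+1$ states per level, in which every admissible $D\subseteq\Gamma_i$ has an entry into level $i$ of value $\operatorname{dist}(\lambda,D)^2$ for all $\lambda\in\mathbb R$.*

*Proof.* The terminal states give entries for $E_0$ and $O_0$. Suppose that entries for $E_{i-1}$ and $O_{i-1}$ exist, and put $h=h_{i-1}$.

Among the intervals between consecutive points of $\Gamma_{i-1}$, take one nearest to $\lambda$. Let $t$ be the signed coordinate of $\lambda$, measured from its even endpoint toward its odd endpoint. The two entries have values $t^2$ and $(t-h)^2$.

Level $i$ has one state that must use the even entry and one that must use the odd entry. It also has a state for each $u\in(h_i/2)\mathbb Z\cap(0,h)$. This state chooses between the even entry and the odd entry, with extra cost $2hu-h^2$ for the latter. Its value is $t^2-2h(t-u)_+$, where $z_+=\max\{z,0\}$.

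By admissibility, $D$ has mirror-image patterns on adjacent intervals. Hence the chosen interval contains a point of $D$ nearest to $\lambda$. Let $a_1<\dots<a_l$ be the coordinates of $D$ in this interval, which are the same for every interval. With $u_j=(a_j+a_{j+1})/2$,
$$\operatorname{dist}(\lambda,D)^2=(t-a_1)^2-2\sum_{j<l}(a_{j+1}-a_j)(t-u_j)_+ .$$

Enter state $u_j$ with probability $(a_{j+1}-a_j)/h$, the forced odd state with probability $a_1/h$, and the forced even state with probability $(h-a_l)/h$. With constant cost $a_1^2-a_1h$, this entry has the displayed value. ∎

### 6.2 Encoding a Formula

Take a CNF formula with $L$ variables and $M$ nonempty clauses, with no variable repeated in a clause. For a fixed $m\ge1$, set
$$N=2^{\lceil L/(dm)\rceil},\qquad B=8LMN,\qquad h=B^{-(m+1)}.$$

**Lemma 3.** *For any rational weights $w_1,\dots,w_d\in(0,1]$, one can construct a number $\Delta\in(0,1]$ and a two-action MDP of depth $m+4$ with $O(B)$ states and labels $C,X_1,\dots,X_d$, with the following properties. Every policy $\mu$ has $\bar X_j\in[0,1]$. Define*
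$$J_\mu(\lambda)=\bar C+\sum_jw_j(\lambda_j^2-2\lambda_j\bar X_j).$$
*If the formula is satisfiable, then $J_\mu(\lambda)\le\Delta/2$ for some $\mu$ and $\lambda$. Otherwise,*
$$J_\mu(\lambda)\ge\Delta+\sum_jw_j\operatorname{dist}(\lambda_j,h\mathbb Z)^2\quad\text{for all }\mu\text{ and all }\lambda\in\mathbb R^d. \tag{3}$$

Note that $h$ does not depend on the weights.

*Proof.* Take $d$ ladders with levels $0,\dots,m+1$. Ladder $j$ has parameter $\lambda_j$, and all its costs, including entry constants, are multiplied by $dw_j$. Put $Z_j=\operatorname{dist}(\lambda_j,\Gamma_{m+1})^2$.

*Literals.* Divide the variables into blocks $(j,i)$, for $1\le j\le d$ and $1\le i\le m$, each of size at most $\log_2N$. A point $x\in\Gamma_i$ assigns block $(j,i)$ through the binary digits of
$$\bigl\lfloor\operatorname{dist}(x,2h_{i-1}\mathbb Z)/(2h_i)\bigr\rfloor\bmod N.$$
For a literal $\ell$ of this block, the set $D_\ell\subseteq\Gamma_i$ of points that make it true is admissible. Define
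$$e_\ell=8\bigl(\operatorname{dist}(\lambda_j,D_\ell)^2-Z_j\bigr)/h_i^2\ \ge0 .$$

Decode any $\lambda\in\mathbb R^d$ by assigning block $(j,i)$ from a point of $\Gamma_i$ nearest to $\lambda_j$. Every false literal then has $e_\ell\ge1$. Indeed, for $\lambda_j\in[0,1]$ the distance to $D_\ell$ is at least $h_i/2$, while $Z_j\le h_i^2/16$. For $\lambda_j\notin[0,1]$, that distance is at least $\sqrt{Z_j}+h_i$.

*Terms.* Replace each clause $\ell_1\vee\ell_2\vee\cdots$ by the mutually exclusive terms $\neg\ell_1\wedge\dots\wedge\neg\ell_{t-1}\wedge\ell_t$. There are $K\le LM$ terms in total. Under any assignment, the number of true terms equals the number of satisfied clauses. Put
$$\gamma=\frac{h_m^2\min_jw_j}{8L},\qquad\Delta=\gamma/K.$$

The root pays $-\Delta(K-M)$ and moves to a uniformly random term $T$. There are two actions at $T$, and both select a uniformly random ladder $j$.

- *Skip* pays $\gamma$ and uses the entry for $\Gamma_{m+1}$.
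- *Claim* uses the entry for $D_\ell$ with probability $8\gamma/(w_jh_i^2)\le1/L$, for each literal $\ell\in T$ in a block $(j,i)$ of that ladder. With the remaining probability it uses the entry for $\Gamma_{m+1}$.

Insert cost-free waiting states wherever a transition skips layers. For fixed $m$, this multiplies the number of states by a constant.

Every policy enters each ladder with probability $1/d$. Let $X_j$ equal $dx$ at terminal state $x$ of ladder $j$, and zero elsewhere. Let $C$ be the cost at $\lambda=0$. Then $\bar X_j\in[0,1]$, and $J_\mu(\lambda)$ is the expected total cost. Lemma 2 gives
$$\min_\mu J_\mu(\lambda)=\sum_jw_jZ_j+\Delta\Bigl[\sum_T\min\Bigl\{1,\sum_{\ell\in T}e_\ell\Bigr\}-(K-M)\Bigr]. \tag{4}$$

If the formula is unsatisfiable, the decoded assignment falsifies at least $K-M+1$ terms. The bracket is then at least $1$, which proves (3).

If it is satisfiable, let $a_{j,i}\in\{0,\dots,N-1\}$ encode the blocks of a satisfying assignment. Set $\lambda_j=\sum_{i=1}^m2a_{j,i}h_i$, so that $Z_j=0$. The $i$-th partial sum lies in $\Gamma_i$, encodes $a_{j,i}$, and is within $2Nh_i/B$ of $\lambda_j$. Each true literal thus has $e_\ell\le32N^2/B^2$. There are $M$ true terms, so the bracket is at most $32LMN^2/B^2\le1/2$. ∎

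### 6.3 Trading Convex Directions for Coins

The next lemma is the source of the doubling. We mix an MDP with a slightly shifted copy of itself. The coarse part of the resulting mean holds one number, and the bias of the coin supplies its fine part. A concave direction ties that bias to a second number. One convex square then serves both numbers.

For $h\in(0,1]$, put
$$e=h/2,\qquad c_j=(e/4)^{j-1},\qquad w_j=c_j^2 .$$

**Lemma 4.** *Take a two-action MDP with labels $C,X_1,\dots,X_d$, where always $\bar X_j\in[0,1]$, and define $J_\mu$ with these weights. By adding $q$ layers and using $2^q$ copies, one obtains a two-action MDP with labels $C',W_1,\dots,W_p,U_1,\dots,U_q$ such that*
$$\Psi=\bar C'-\sum_{j=1}^p\bar W_j^2+\sum_{j=1}^q\bar U_j^2 \tag{5}$$
*has the following properties.*

*(i) For every original policy $\mu$, some new policy has $\Psi=\min_\lambda J_\mu(\lambda)$.*

*(ii) If (3) holds, every new policy has $\Psi\ge\Delta$.*

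*Proof.* The first $q$ actions choose bits $\sigma_1,\dots,\sigma_q$, and the episode continues in copy $\sigma$. Put $\sigma_j=0$ for $j>q$. We also regard $\sigma_j$ as a label, paid once at the root of the copy. Define
$$Y_j=X_j+e\sigma_j,\qquad U_j=\frac{5c_je\sigma_j-3c_{j+1}Y_{j+1}}4\quad(j\le q).$$
Within copy $\sigma$, where the bits are constants, let $C'=C+2e\sum_jw_j\sigma_jX_j$. The $p$ labels $W$ are the $c_jY_j$ with $j\in\{1\}\cup\{q+2,\dots,d\}$.

For a new policy, write $\theta_j=\Pr(\sigma_j=1)$ and $y_j=\bar Y_j$. Let
$$\Psi_0=\bar C'-\sum_jw_jy_j^2+\sum_jw_je^2\theta_j^2 .$$
Apply the identity
$$\Bigl(\frac{5u-3v}{4}\Bigr)^2=u^2-v^2+\Bigl(\frac{3u-5v}{4}\Bigr)^2$$
with $u=c_je\theta_j$ and $v=c_{j+1}y_{j+1}$. This gives
$$\Psi=\Psi_0+\frac9{16}\sum_{j\le q}w_je^2\Bigl(\theta_j-\frac5{12}y_{j+1}\Bigr)^2. \tag{6}$$

For (i), use $\mu$ in every copy and choose the bits independently. Set their probabilities, from $j=q$ down to $1$, by
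$$\theta_j=\tfrac5{12}(\bar X_{j+1}+e\theta_{j+1})\in[0,1].$$
The squares in (6) vanish, and
$$\Psi=\bar C+\sum_jw_j\bigl[2e\theta_j\bar X_j-(\bar X_j+e\theta_j)^2+e^2\theta_j^2\bigr]=\bar C-\sum_jw_j\bar X_j^2=\min_\lambda J_\mu(\lambda).$$

For (ii), allow any law of $\sigma$ and any policy $\mu_\sigma$ in each copy. Expanding and using $\sigma_j^2=\sigma_j$ gives
$$\mathbb E_\sigma J_{\mu_\sigma}(y-e\sigma)=\bar C'-\sum_jw_jy_j^2+\sum_jw_je^2\theta_j=\Psi_0+\sum_jw_je^2\theta_j(1-\theta_j).$$
Let $\delta_j=\operatorname{dist}(y_j,h\mathbb Z)$. Since $e=h/2$, we have $\operatorname{dist}(y_j-e,h\mathbb Z)=e-\delta_j$. Therefore
$$\mathbb E_\sigma\operatorname{dist}(y_j-e\sigma_j,h\mathbb Z)^2=e^2\theta_j(1-\theta_j)+(\delta_j-e\theta_j)^2.$$
Apply (3) in each copy at $\lambda=y-e\sigma$, average over $\sigma$, and use (6). We obtain
$$\Psi\ge\Delta+\sum_{j\le d}w_j(\delta_j-e\theta_j)^2+\frac9{16}\sum_{j\le q}w_je^2\Bigl(\theta_j-\frac5{12}y_{j+1}\Bigr)^2, \tag{7}$$
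which proves (ii). ∎

### 6.4 From Labels to Rewards

**Lemma 5.** *Suppose that $\xi$ admits signature $(p,q)$ at a law $\nu_0$ on $r_1,\dots,r_k$, and fix $H\ge2/\nu_0(r_1)$. Take a two-action MDP of depth $H-1$ with labels as in (5), and a rational $\kappa\in(0,1]$. One can construct $\tau>0$ and a layered two-action MDP of horizon $H$, with a constant factor more states and the same achievable label expectations, in which every policy satisfies*
$$|\xi-\xi(\nu_0)+\tau^2\Psi|\le\kappa\tau^2.$$
*The bit lengths are polynomial in those of the given numbers.*

*Proof.* Write $F_1,\dots,F_d$ for the labels $W_1,\dots,W_p,U_1,\dots,U_q$. Choose a direction $v_0$ with $D\xi(v_0)=1$. Choose $v_1,\dots,v_d$ in the kernel of $D\xi$ such that
$$\tfrac12D^2\xi\Bigl(\sum_jx_jv_j,\sum_jx_jv_j\Bigr)=\sum_{j\le p}x_j^2-\sum_{j>p}x_j^2.$$
These directions can be chosen algebraic, and they depend only on the criterion.

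Let $\Lambda\ge1$ bound $H$ times the absolute value of every label. Let $\mathbf 1_{r_1}$ be the point mass at $r_1$, and define
$$\nu_{s,a}=\frac{H\nu_0-\mathbf 1_{r_1}}{H-1}+H\Bigl(\tau\sum_jF_j(s,a)v_j-\tau^2C'(s,a)v_0\Bigr).$$
This is a probability vector when $\tau\Lambda$ is below a sufficiently small constant.

The root pays $r_1$. After each pair $(s,a)$, draw a reward from $\nu_{s,a}$, independently of the original transition. Store it in the next state, which pays it. One extra final layer pays the last reward and resets.

Summing out the stored reward preserves the flow constraints, and every original policy lifts to the new MDP. So the achievable label expectations are unchanged. The steady reward law is exactly
$$\nu_0+\tau\sum_j\bar F_jv_j-\tau^2\bar C'v_0.$$
Taylor's theorem gives $\xi=\xi(\nu_0)-\tau^2\Psi+O(\tau^3\Lambda^3)$. Rounding each $\nu_{s,a}$ to a rational probability vector within $\tau^3$ adds an error of $O(\tau^3)$. Take $\tau$ to be a sufficiently small constant times $\kappa/\Lambda^3$. ∎

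### 6.5 Completing the Proofs

*Proof of Theorem 6.* Put $m=H-q-5$, and take $H$ large enough that $dm\ge3$ and Lemma 5 applies. Apply Lemma 3 with the weights of Section 6.3, then Lemma 4, and then Lemma 5 with $\kappa=\Delta/16$.

The resulting MDP has horizon $H$ and $n=O(LM\,2^{L/(dm)})$ states. Its numbers have bit length $\mathrm{poly}(L,M)$, and it is constructed in time $n^2\,\mathrm{poly}(L,M)$. Its optimal value is

- at least $\xi(\nu_0)-\frac9{16}\tau^2\Delta$ if the formula is satisfiable, and
- at most $\xi(\nu_0)-\frac{15}{16}\tau^2\Delta$ otherwise.

Accuracy $\varepsilon=\tau^2\Delta/8$ distinguishes the two cases. An algorithm with exponent $\omega<dm$ would thus decide CNF satisfiability in time $2^{\max\{\omega,2\}L/(dm)}\,\mathrm{poly}(L,M)$, contradicting SETH. ∎

*Proof of the lower bounds in Theorem 1(b) and Theorem 2.* Theorems 4 and 6 give $\omega(H)\ge H-5$ for $d=1$ and $\omega(H)\ge2H-12$ for $d=2$, for large $H$. The finitely many smaller horizons are absorbed by $c$, and the case $d=0$ is trivial.

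In Theorem 2, having a positive eigenvalue is an open condition, and the rank equals $d$ on a dense open set (Section 5.3). Some rational point therefore has signature $(p,q)$ with $p\ge1$ and $p+q=d$. Theorem 6 applies. ∎

*Proof of the lower bound in Theorem 1(c).* The case $d=0$ is trivial, and we may again assume that $H$ is large. Take $p=1$, $q=d-1$ and $m=H-q-5$. For any $B\ge2$, put $h=B^{-(m+1)}$ and use $d$ ladders, weighted as before, with no formula. The root enters a uniformly random ladder through the entry for $\Gamma_{m+1}$, and a waiting layer brings the depth to $m+4$.

Now $\min_\mu J_\mu(\lambda)=\sum_jw_jZ_j$, so (3) holds with $\Delta=0$. For each $\lambda\in\Gamma_{m+1}^d$, some policy has $J_\mu(\lambda)=0$. Since $J_\mu\ge0$ and its unique minimizer is $\bar X$, this policy has $\bar X=\lambda$.

Apply Lemma 4. Then $\Psi\ge0$, and the construction in part (i) gives zeros of $\Psi$ with
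$$y_1=\lambda_1\quad(d=1),\qquad y_1=\lambda_1+\tfrac5{12}e\lambda_2\quad(d=2).$$
These are more than $B^{d(m+1)}$ distinct values.

On the other hand, (7) shows that zeros of $\Psi$ have only finitely many values of $y_1$. For $d=1$, it forces $y_1\in h\mathbb Z$. For $d=2$, it forces $y_2\in h\mathbb Z$, $\theta_1=5y_2/12$ and $\delta_1=e\theta_1$. All these quantities are bounded.

Between each two consecutive constructed values of $y_1$, choose a value at which $\Psi$ has no zero. By compactness, $\Psi\ge3\kappa$ on all these separating slices, for some rational $\kappa\in(0,1]$. Apply Lemma 5 with this $\kappa$. The set $\{\xi\ge\xi(\nu_0)-\kappa\tau^2\}$ contains all the constructed zeros and misses all the separating slices. As $y_1$ is continuous in $\rho$, this set has more than $B^{d(m+1)}$ components. The MDP has $O(B)$ states, which proves the bound. ∎

**Remark 2.** The hard instances can be made ergodic, as assumed by Ma et al. (2022). Mix each transition with a sufficiently small uniform distribution on the next layer, which preserves the gaps. Then let every action stay in place with probability $1/2$, which leaves all steady distributions unchanged.

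## 7. Conclusion

This paper determines the cost of replacing variance by semivariance in MDPs with episodes of fixed length. The worst-case number of peaks is squared, and under SETH so is the running time, in both cases up to a polynomial factor whose degree does not depend on the horizon. Mean-semideviation and every non-quadratic penalty in our class have the same cost. The doubling comes from one randomized decision, through which a concave direction of the criterion acts as a second convex direction. Episodes of variable length, where the optimal average reward enters as another parameter, are not covered here and are a natural next case.
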